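# THE SQUARE-ROOT LAW FOR $L_r$-CONVERGENCE OF EMPIRICAL PROCESSES BEGINS AT SAMPLE SIZE $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the deviations of an empirical process are averaged in $L_r$ over a class of functions, their worst-case size eventually decays like $n^{-1/2}$, however rich the class is. We ask when this regime begins. We show that, for $r\ge2$ and every class, it holds up to universal constants from $n=r$ onwards, and we determine all the convergence rates that can occur. For $r\geq 3$ the exact Gaussian constant is approached as $n/r\to\infty$, uniformly over all classes. The same argument shows that the type 2 constant of any operator into $L_r$ is computed, almost exactly, on $O(r)$ unit vectors. This extends a theorem of Tomczak-Jaegermann to operators of arbitrary rank.

*Key words and phrases.* Empirical processes, Rademacher averages, Gaussian approximation, type 2 constant.

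## 1. Introduction

Let $P_n$ be the empirical measure of $n$ independent points drawn from a probability measure $P$ on $X$. Caponnetto, De Vito and Pontil [6] proposed to compare $P_n$ with $P$ through
$$d_r(P,P_n)=\Big(\int_{\mathcal F}|Pf-P_nf|^r\,d\mu(f)\Big)^{1/r},$$
where $\mu$ is a probability measure on a class $\mathcal F$ of functions bounded by 1. Their results bound the worst-case error $\Delta_{r,n}=\sup_P\mathbb E\,d_r(P,P_n)$ by
$$\sqrt n\,\Delta_{r,n}\le C\min\{I_r(\mathcal F,\mu)+1,\ \sqrt r\},\tag{1}$$
where $I_r$ is an entropy integral.

For $r=\infty$ the error may decay arbitrarily slowly, whereas for finite $r$ the sequence $\sqrt n\,\Delta_{r,n}$ is bounded. It is natural to ask *at which sample size this sequence stops growing*. Inequality (1) does not tell us. It allows the sequence to stay far below $\sqrt r$ and to keep increasing for arbitrarily long.

We prove that this cannot happen. For every class and every $r\ge2$,
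$$\Delta_{r,n}\asymp\sqrt{r/n}\;\Delta_{r,\lceil r\rceil}\qquad(n\ge r),\tag{2}$$
with universal constants. Before $n=r$, every behaviour allowed by two elementary monotonicity properties does occur. We deduce (2) from a central limit theorem whose relative error tends to zero with $r/n$, uniformly over all classes.

Two lines of earlier work are closest. The first concerns computing with few vectors. Tomczak-Jaegermann [19] proved that the Gaussian type 2 constant of a $k$-dimensional space is attained, up to a constant factor, on $k$ vectors. By Bourgain, Kalton and Tzafriri [5] the vectors can be taken of equal norm. Analogues for $p$-summing norms are in [14]. In these results the number of vectors grows with the dimension. We show that $O(r)$ vectors suffice for every subspace of $L_r$, and $O(\log K)$ for every subspace of $\ell_\infty^K$, even for a $(1+\varepsilon)$-approximation. Every $k$-dimensional space is 2-isomorphic to a subspace of $\ell_\infty^{5^k}$, so up to constants the classical statement is a special case.

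The second is the high-dimensional central limit theorem [8]. For $\ell_r$ norms, Giessing and Fan [10] bound the Kolmogorov distance by $r^{3/2}n^{-1/6}$ times factors depending on the dimension and the covariance. For maxima of $K$ bounded coordinates of unit variance, the sharp Kolmogorov rate was recently found in [9, 12]. It is $g\,n^{-1/2}\log K$, where $g$ is the Gaussian width, so it requires $n\gg\log^2K$. Our approximation needs only $n\gg r$, respectively $n\gg\log K$, and these thresholds are optimal. We use a weaker distance and measure the error relative to the worst-case width, so neither result contains the other.

Section 2 fixes the notation and introduces two examples. Section 3 relates the worst-case error to Rademacher averages. Subsection 4.1 states the Gaussian approximation (Theorem 1). Subsection 4.2 gives the classification of rates (Theorem 2) and the result on type constants (Theorem 3). Their proofs are in Appendices A and B.

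## 2. Touchstone classes and worst-case errors

The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. The $\sigma_i$ are independent uniform signs and the $g_i$ are independent standard Gaussian variables.

We work with the *touchstone classes* of [6], but need only part of their definition. The class $\mathcal F$ is a separable metric space of functions $X\to[-1,1]$, the map $(f,x)\mapsto f(x)$ is measurable, and $\mu$ is a Borel probability measure on $\mathcal F$. Every finite class with its uniform measure is a touchstone class.

Write $\|\cdot\|$ for the norm of $L_r=L_r(\mu)$, and define $u_x\in L_r$ by $u_x(f)=f(x)$. Then
$$d_r(P,P_n)=\Big\|\frac1n\sum_{i}(u_{x_i}-\mathbb Eu_{x_i})\Big\|.$$
For $2\le r<\infty$, the inequalities of Khintchine and Minkowski give
$$\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|^2\le r\sum_i\|v_i\|^2.\tag{3}$$
Thus $L_r$ has type 2. By [13], every bounded centered random vector in $L_r$ then satisfies the central limit theorem: its normalized sums converge in law to a Gaussian vector with the same covariance. Let $G_P$ be this limit for $u_x-\mathbb Eu_x$, where $x$ has law $P$.

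**Definition 1.** *The worst-case error and the worst-case Gaussian width of $(\mathcal F,\mu)$ are*
$$\Delta_{r,n}=\sup_P\mathbb E\,d_r(P,P_n),\qquad \Gamma_r=\sup_P\mathbb E\|G_P\|.$$

Two examples will show how far our results can be improved.

**Example 1.** *Points.* Let $X=\{1,\dots,K\}$, let $\mathcal F$ consist of the indicators of single points, and let $\mu$ be uniform. Then $K^{1/r}d_r$ is the $\ell_r$ distance between probability vectors.

**Example 2.** *Stacked cubes.* Let $r\ge2$. For each integer $j\ge0$ with $2^j\le r$, take a set $X_j$ of $2^j$ points and a number $\gamma_j\in(0,1]$. Let $X$ be the disjoint union of the $X_j$ and one further point $o$. Let $\mathcal F$ consist of all functions that take values $\pm\gamma_j$ on one $X_j$ and vanish elsewhere, and let $\mu$ be uniform. Since $|\mathcal F|\le2^{r+1}\le 3^r$,
$$\tfrac13\max_j\gamma_j|P-P'|(X_j)\le d_r(P,P')\le\max_j\gamma_j|P-P'|(X_j).\tag{4}$$

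## 3. Worst-case Rademacher averages

The facts in this section follow from standard symmetrization arguments.

**Definition 2.** *For a bounded subset $V$ of a normed space, let*
$$W_n(V)=\sup_{v_1,\dots,v_n\in V}\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|,\qquad A(V)=\sup_n\frac{W_n(V)}{\sqrt n}.$$

These quantities do not change when $V$ is replaced by its closed symmetric convex hull. For independent centered $\xi_i$ with values in $V$, symmetrization gives
$$\mathbb E\Big\|\sum_{i\le n}\xi_i\Big\|\le2A(V)\sqrt n.\tag{5}$$
For a touchstone class, let $V_{\mathcal F}$ be the closed convex hull of the differences $u_x-u_{x'}$. It contains all values of $u_x-\mathbb Eu_x$, for every $P$.

**Proposition 1.** *Let $2\le r<\infty$, $W_n=W_n(V_{\mathcal F})$ and $A=A(V_{\mathcal F})$. Then:*

(a) *$W_n/n$ is non-increasing, and $W_m/\sqrt m\le3W_n/\sqrt n$ for $m\le n$;*

(b) *$W_n/4\le n\Delta_{r,n}\le W_n$;*

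(c) *$A/3\le\Gamma_r\le A$.*

*Proof.* (a) The identity $\sum_{i\le n+1}\sigma_iv_i=\frac1n\sum_k\sum_{i\ne k}\sigma_iv_i$ gives the first claim. For the second, note that $W_n$ is non-decreasing by Jensen's inequality, and repeat each of $m$ vectors $k=\lfloor n/m\rfloor$ times. A sum of $k$ signs has mean absolute value at least $\sqrt{k/3}$. Hence $W_n\ge\sqrt{k/3}\,W_m\ge\sqrt{n/6m}\,W_m$.

(b) The upper bound is symmetrization with a second sample. For the lower bound, take $v_i=u_{y_i}-u_{z_i}$ and $P=\frac1{2n}\sum_{i\le n}(\delta_{y_i}+\delta_{z_i})$. Under $P$, the vector $u_x$ has the law of
$$\tfrac12(u_{y_I}+u_{z_I})+\tfrac12\sigma v_I,\tag{6}$$
where $I$ is uniform and $\sigma$ is an independent sign. Condition on the $n$ sampled indices, and let $S$ be the set of their values. Two applications of Jensen's inequality give
$$n\,\mathbb E\,d_r(P,P_n)\ge\tfrac12\,\mathbb E\Big\|\sum_{i\in S}\sigma_iv_i\Big\|\ge\tfrac12(1-e^{-1})\,\mathbb E\Big\|\sum_{i\le n}\sigma_iv_i\Big\|.$$

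(c) The upper bound follows from (b) and the central limit theorem. For the lower bound use the same $P$. The two terms of (6) are uncorrelated, so $G_P$ is distributed as $(2\sqrt n)^{-1}\sum g_iv_i$ plus an independent centered vector. Therefore $\mathbb E\|G_P\|\ge(2\pi n)^{-1/2}\,\mathbb E\|\sum\sigma_iv_i\|$. □

## 4. Convergence results for $n\ge r$

### 4.1. Gaussian approximation

For $n\ge r\ge3$ put
$$\alpha=\frac14-\frac1{2r}\ \ge\frac1{12},\qquad \varepsilon_r(n)=\Big(\frac rn\Big)^{\alpha}\log\frac{en}r .$$

**Theorem 1.** *Let $n\ge r\ge3$. Let $\xi_1,\dots,\xi_n$ be independent centered random vectors with values in a bounded set $V\subset L_r$, and let $G_1,\dots,G_n$ be independent centered Gaussian vectors with the same covariances. Then, for every $a\ge0$,*
$$\bigg|\,\mathbb E\Big(\Big\|\frac1{\sqrt n}\sum_i\xi_i\Big\|-a\Big)_+-\mathbb E\Big(\Big\|\frac1{\sqrt n}\sum_iG_i\Big\|-a\Big)_+\bigg|\le C\,\varepsilon_r(n)\,A(V).$$
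*The same holds in $\ell_\infty^K$ when $K\le e^r$, with $\alpha$ replaced by $1/4$.*

This also compares the laws of the two norms. Indeed, for $h>0$ the function $h^{-1}\big((t-a)_+-(t-a-h)_+\big)$ lies between the indicators of $\{t>a+h\}$ and $\{t>a\}$.

**Corollary 1.** *For every touchstone class, every $P$, and $n\ge r\ge3$,*
$$\big|\sqrt n\,\mathbb E\,d_r(P,P_n)-\mathbb E\|G_P\|\big|\le C\varepsilon_r(n)\Gamma_r,\qquad\big|\sqrt n\,\Delta_{r,n}-\Gamma_r\big|\le C\varepsilon_r(n)\Gamma_r.\tag{7}$$
*Moreover, with probability at least $1-\delta$,*
$$d_r(P,P_n)\le\frac1{\sqrt n}\Big(\mathbb E\|G_P\|+C\varepsilon_r(n)\Gamma_r+\sqrt{2\log\tfrac1\delta}\Big).\tag{8}$$

By (1) and the central limit theorem, $\Gamma_r\le C\min\{I_r+1,\sqrt r\}$. In this range of $n$ and $r$, (8) therefore refines both Theorem 3 and Proposition 5 of [6], and its leading term is the exact asymptotic mean.

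**Example 1 (cont.)** Let $P$ be uniform, fix $n$, and let $K\to\infty$. With probability tending to one the sample points are distinct, so for every $r\geq1$,
$$K^{1/r}\sqrt n\,\mathbb E\,d_r(P,P_n)\ge(1-o(1))\,n^{1/r-1/2}.\tag{9}$$
For $r>2$ we have $K^{1/r}\mathbb E\|G_P\|\le\sqrt r\,K^{1/r-1/2}\to0$. Comparison with the $\ell_2$ norm gives $K^{1/r}\Gamma_r\le1$. Thus the exponent in the first inequality of (7) cannot exceed $2\alpha$. We do not know the best exponent in $[\alpha,2\alpha]$.

### 4.2. The possible rates, and type with few vectors

**Definition 3.** *A sequence $(b_n)_{n\ge1}$ is $r$-admissible if $0\le b_1\le1$, $b_n$ is non-decreasing, $b_n/\sqrt n$ is non-increasing, and $b_n$ is constant for $n\ge r$.*

The next theorem answers the question of the Introduction.

**Theorem 2.** *Let $2\le r<\infty$.*

(a) *For every touchstone class and all $n\ge r$,*
$$\Delta_{r,n}\asymp\frac{\Gamma_r}{\sqrt n}\asymp\sqrt{\frac rn}\;\Delta_{r,\lceil r\rceil}.$$

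(b) *For every touchstone class there is an $r$-admissible sequence with $\Delta_{r,n}\asymp b_n/\sqrt n$ for all $n\ge1$.*

(c) *For every $r$-admissible sequence there is a finite touchstone class with $\Delta_{r,n}\asymp b_n/\sqrt n$ for all $n\ge1$.*

**Example 1 (cont.)** The restriction $r\ge2$ is necessary. Since $K^{1/r}\Delta_{r,m}\le2$ for all $m$, inequality (9) shows that (a) fails for each $r<2$.

**Example 2 (cont.)** These classes prove (c), with $\gamma_j=2^{-j/2}b_{2^j}$. For $b_n=\min\{n,r\}^{1/2}$ we get $\sqrt n\,\Delta_{r,n}\asymp\sqrt{n/r}\;\Gamma_r$ when $n\le r$. So the threshold $r$ has the correct order in both Corollary 1 and Theorem 2.

Now let $U:B\to L_r$ be a bounded operator on a Banach space $B$. Its Gaussian type 2 constant $\tau(U)$ is the least number such that
$$\mathbb E\Big\|\sum_kg_kUz_k\Big\|\le\tau(U)\Big(\sum_k\|z_k\|^2\Big)^{1/2}$$
for all finite sequences in $B$. Using second moments would change it by at most a universal factor. The corresponding constant for $n$ unit vectors is
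$$\tau_n(U)=\frac1{\sqrt n}\sup_{\|z_1\|=\dots=\|z_n\|=1}\mathbb E\Big\|\sum_{k\le n}g_kUz_k\Big\|.$$

**Theorem 3.** *For every $U:B\to L_r$ and all $n\ge r\ge3$,*
$$\max\{c,\ 1-C\varepsilon_r(n)\}\;\tau(U)\le\tau_n(U)\le\tau(U).$$
*The same holds for operators into $\ell_\infty^K$ when $K\le e^r$, with $\alpha$ replaced by $1/4$.*

The order $r$ is again optimal. Let $U$ send the basis of $\ell_1^{\lfloor r\rfloor}$ to independent signs. Then $|z|_1/2\le\|Uz\|\le|z|_1$, so $\tau(U)\ge c\sqrt r$ while $\tau_n(U)\le\sqrt n$.

## Appendix A. Proofs of results from Subsection 4.1

We condition on $4n$ vectors and approximate the norm on their span by a convex function whose third derivative is small relative to its second. This lets us compare sums of $n$ and $4n$ terms, and we then iterate.

Several tools are borrowed.

- The soft maximum is a standard device in Gaussian comparison [7, 8, 18]. Its nested form is that of the nested logit model [15].
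- Condition (10) below is a form of generalized self-concordance [4].
- Lemma 2 uses the disambiguation argument of [2]. Related covering bounds are in [1, 17].
- Lemma 3 uses Maurey's sampling argument [16].
- The representation of an $L_r$ norm as an average of maxima comes from max-stability [3, 11].

Call $F:\mathbb R^M\to\mathbb R$ *$\eta$-regular* if it is convex, of class $C^3$, and its directional derivatives satisfy
$$|\partial_y^3F(x)|\le\eta\,|y|_1\,\partial_y^2F(x)\qquad(x,y\in\mathbb R^M).\tag{10}$$
By Gronwall's inequality, this implies
$$e^{-\eta|ty|_1}\,\partial_y^2F(x)\le\partial_y^2F(x+ty)\le e^{\eta|ty|_1}\,\partial_y^2F(x)\qquad(t\in\mathbb R).\tag{11}$$

**Lemma 1.** *Let $F_1,\dots,F_m$ be $\eta$-regular, with $|\nabla F_i-\nabla F_j|_\infty\le\rho$ everywhere. For $\beta>0$, the function $F=\beta^{-1}\log\sum_ie^{\beta F_i}$ is $(\eta+3\beta\rho)$-regular. Its gradient is a convex combination of the $\nabla F_i$, and $0\le F-\max_iF_i\le\beta^{-1}\log m$.*

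*Proof.* Let primes denote $\partial_y$. Put $p_i=e^{\beta(F_i-F)}$ and $D_i=F_i'-F'$. Then $\sum p_i=1$ and $p_i'=\beta p_iD_i$, so
$$F'=\sum p_iF_i',\qquad F''=\sum p_i\big(F_i''+\beta D_i^2\big),\qquad F'''=\sum p_i\big(F_i'''+3\beta D_iF_i''+\beta^2D_i^3\big).$$
Regularity follows from $|D_i|\le\rho|y|_1$ and $F_i''\ge0$. The other claims are immediate. □

Fix an integer $M\ge r\ge3$, and put $\lambda=M/r$ and $\Lambda=\log(e\lambda)$. Let $N$ be a nonzero seminorm on $\mathbb R^M$ such that
$$\mathbb E\,N\Big(\sum_{l\le m}\sigma_ly_l\Big)\le A\sqrt m\qquad\text{for all $m$ and all } |y_1|_1,\dots,|y_m|_1\le1.\tag{12}$$
The set $\mathcal K=\{h:\langle h,x\rangle\le N(x)\text{ for all }x\}$ has support function $N$ and lies in $[-A,A]^M$. A *cube of radius $t$* is a translate of $[-t,t]^M$.

**Lemma 2.** *Let $Q$ be a cube of radius $t$, and suppose $s=A^2/t^2\le M$. Then $\mathcal K\cap Q$ is covered by at most $\exp\big(6s\log^2(eM/s)\big)$ cubes of radius $3t/4$ contained in $Q$.*

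*Proof.* We use twice the estimate
$$\sum_{j\le u}\binom Mj\le\Big(\frac Ms\Big)^u\Big(1+\frac sM\Big)^M\le\Big(\frac Ms\Big)^ue^s.\tag{13}$$
Let $w$ be the center of $Q$. Say that $H\subset\mathcal K$ *shatters* $S\subset\{1,\dots,M\}$ if for every $\sigma\in\{-1,1\}^S$ some $h\in H$ satisfies $\sigma_i(h_i-w_i)>t/2$ for all $i\in S$. In that case
$$N\Big(\sum_{i\in S}\sigma_ie_i\Big)\ge\sum_{i\in S}\sigma_iw_i+|S|t/2.$$
Averaging over $\sigma$ and using (12) gives $|S|\le4s$. By (13), the number $\operatorname{sh}(H)$ of shattered sets satisfies $\log_2\operatorname{sh}(\mathcal K)\le6s\log(eM/s)$.

Put $H_i^\pm=\{h\in H:\pm(h_i-w_i)>t/2\}$. Neither of these sets shatters a set containing $i$. If both shatter $S$, then $H$ shatters both $S$ and $S\cup\{i\}$. Hence
$$\operatorname{sh}(H_i^+)+\operatorname{sh}(H_i^-)\le\operatorname{sh}(H).$$

Given $h\in\mathcal K\cap Q$, start with $H=\mathcal K$ and process $i=1,\dots,M$ in order. Let $\epsilon$ be the sign for which $\operatorname{sh}(H_i^\epsilon)$ is larger, choosing $+$ in a tie. If $h\in H_i^{-\epsilon}$, mark $i$, set $\chi_i=-\epsilon$, and replace $H$ by $H_i^{-\epsilon}$. Otherwise set $\chi_i=\epsilon$.

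In both cases $-t/2\le\chi_i(h_i-w_i)\le t$. So $h$ lies in the cube of radius $3t/4$ centered at $w+t\chi/4$, which is contained in $Q$. Each mark at least halves $\operatorname{sh}(H)$, and $\operatorname{sh}(H)\ge1$ throughout because $h\in H$. There are therefore at most $6s\log(eM/s)$ marks. The marks determine $\chi$, and (13) completes the proof. □

Suppose now that
$$N(x)=\Big(\sum_{k\le K}|\langle h_k,x\rangle|^r\Big)^{1/r},\tag{14}$$
with no restriction on $K$. Let $\zeta_k$ be independent standard exponential variables. Put $H_k=\zeta_k^{-1/r}h_k$ and $\widetilde N(x)=\max_k|\langle H_k,x\rangle|$. Then $\mathbb P[\widetilde N(x)\le t]=\exp(-N(x)^r/t^r)$, so
$$\mathbb E\,\widetilde N(x)=c_rN(x),\qquad c_r=\mathbb E\,\zeta_1^{-1/r}\in[1,\infty).\tag{15}$$
Finally set
$$q=\lceil r/\Lambda\rceil\le M,\qquad\omega=2A/\sqrt q,\qquad\mathcal B=\mathcal K+[-\omega,\omega]^M.$$
The next lemma shows that few of the $H_k$ matter, however large $K$ is.

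**Lemma 3.** *There is a number $1\le D\le C\lambda^{1/r}$ such that, for all $t>0$,*
$$\mathbb E\,\big|\{k:H_k\notin t\mathcal B\}\big|\le(D/t)^r.$$

*Proof.* Let $Z=\{z\in\mathbb Z^M:|z|_1\le q\}$. We claim that every $h\notin\mathcal B$ satisfies $\langle h,z\rangle>N(z)$ for some $z\in Z$.

By separation there is $y$ with $|y|_1=1$ and $\langle h,y\rangle>N(y)+\omega$. Let $z$ be the sum of $q$ independent vectors, each equal to $\operatorname{sign}(y_i)e_i$ with probability $|y_i|$. Symmetrization and (12) give
$$\mathbb EN(z)\le qN(y)+2A\sqrt q=q\big(N(y)+\omega\big)<\mathbb E\langle h,z\rangle,$$
which proves the claim.

For fixed $z$, the bound $\mathbb P[\zeta_k<u]\le u$ and (14) give
$$\sum_k\mathbb P\big[\langle H_k,z\rangle>tN(z)\big]\le t^{-r}.$$
(If $N(z)=0$, all these events are empty.) Since $|Z|\le\binom{2M+q}q\le(3eM/q)^q$, we may take $D=(3eM/q)^{q/r}$. If $r\le\Lambda$, then $q=1$ and $D=(3er\lambda)^{1/r}\le C\lambda^{1/r}$. Otherwise $r/\Lambda\le q\le2r/\Lambda$, and $D\le(3e\lambda\Lambda)^{2/\Lambda}\le C$. □

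**Lemma 4.** *Assume (12) and (14). For all $\eta>0$ and $a\ge0$ there is an $\eta$-regular $F$ such that, for all $x$,*
$$\big|F(x)-\max\{N(x),a\}\big|\le\frac{CA\sqrt r\,\lambda^{1/r}\Lambda^2}{\eta}+\frac1\lambda\Big(N(x)+2A\sqrt{\Lambda/r}\;|x|_1\Big).\tag{16}$$
*If (14) is replaced by $N(x)=\max_{k\le K}|\langle h_k,x\rangle|$ with $K\le e^r$, the same holds without the factor $\lambda^{1/r}$.*

*Proof.* *Step 1: a random finite set.* Let $R>0$ be the least number such that every $H_k$ lies in $R\mathcal B$. Put
$$T=\{0\}\cup\{\pm H_k:H_k\notin\lambda^{-1}\mathcal B\},\qquad\kappa=\log(e|T|).$$
Lemma 3 gives $\mathbb P[R>t]\le(D/t)^r$ and $\mathbb E|T|\le1+2(\lambda D)^r$. Since $r\ge3$ and $\log^2$ is concave on $[e,\infty)$,
$$\mathbb ER^2\le3D^2,\qquad\mathbb E\kappa^2\le(Cr\Lambda)^2.\tag{17}$$
The discarded vectors lie in $\lambda^{-1}\mathcal B$, so
$$0\le\widetilde N(x)-\max_{h\in T}\langle h,x\rangle\le\lambda^{-1}\big(N(x)+\omega|x|_1\big).\tag{18}$$

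*Step 2: a tree.* Put $t_j=(3/4)^jA$ and $s_j=(16/9)^j$. Let $J\ge0$ be the least integer with $s_J\ge q$. Then $t_J\le A/\sqrt q$ and $\omega\le3t_J$.

Starting from $[-A,A]^M$ and applying Lemma 2 repeatedly, we obtain a deterministic tree of nested cubes. Those at level $j$ have radius $t_j$ and cover $\mathcal K$. For $j<J$ each has at most $e^{k_j}$ children, where $k_j=6s_j\log^2(eM/s_j)$.

Order the cubes at level $J$. Attach each $h\in T$, as a leaf, to the first of them that lies within $\ell_\infty$ distance $\omega$ of $h/R$. Such a cube exists because $h/R\in\mathcal B$. Delete the cubes with no element of $T$ below them, and put $k_J=\kappa$.

The leaves below a cube at level $j$ have $\ell_\infty$ diameter at most $2R(t_j+\omega)\le\rho_j:=8Rt_j$. Let $S=\sum_{j\le J}\sqrt{k_j\rho_j}$. The $s_j$ grow geometrically, $q\le2r$, and $\log(eM/q)\le2\Lambda$. Hence
$$\sum_{j<J}\sqrt{k_j\rho_j}=\sqrt{48RA}\,\sum_{j<J}s_j^{1/4}\log\frac{eM}{s_j}\le C\sqrt{RA}\;r^{1/4}\Lambda.$$
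Also $k_J\rho_J\le8RA\kappa\sqrt{\Lambda/r}$. By (17) and the Cauchy–Schwarz inequality,
$$\mathbb ES^2\le CA\sqrt r\,\lambda^{1/r}\Lambda^2.\tag{19}$$

*Step 3: nested soft maxima.* Assign the $0$-regular function $\langle h,\cdot\rangle$ to each leaf $h$. At each cube of level $j$, combine the functions of its children by Lemma 1, with
$$\beta_j=\frac\eta{6S}\sqrt{k_j/\rho_j}.$$
The gradient at each node lies in the convex hull of the leaves below it, so Lemma 1 applies with $\rho=\rho_j$. Since $3\sum\beta_j\rho_j=\eta/2$, the function $F_T$ at the root is $\eta/2$-regular. Moreover
$$0\le F_T(x)-\max_{h\in T}\langle h,x\rangle\le\sum_j\frac{k_j}{\beta_j}=\frac{6S^2}\eta,\qquad|\partial_yF_T|\le\widetilde N(y).\tag{20}$$

*Step 4: averaging.* The construction is measurable in $(\zeta_k)$. Integrating the left inequality of (11) over $t\in\mathbb R$ shows that $\partial_y^2F_T\le\eta|y|_1\widetilde N(y)$. By (10) and polarization, all partial derivatives of $F_T$ of orders one to three are bounded by a deterministic multiple of $\max_k|H_k|_\infty$, which is integrable.

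We may therefore differentiate under the expectation, and $F_0=c_r^{-1}\mathbb EF_T$ is $\eta/2$-regular. By (15) and (20), $|\partial_yF_0|\le N(y)\le A|y|_1$. By (15) and (18)–(20), $|F_0-N|$ is bounded by the right side of (16).

Finally, combine $F_0$ with the constant function $a$ by Lemma 1, taking $\rho=A$ and $\beta=\eta/(6A)$. The result is $\eta$-regular, and the error grows by at most $6A/\eta$.

In the case of a maximum, take $T=\{\pm h_k\}\subset\mathcal K$ and $R=1$. Then $\kappa\le r+2$, and Steps 2 and 3 give $F_0=F_T$ without averaging. □

Next let $M=4n$, with coordinates indexed by pairs $(i,l)$, where $i\le n$ and $l\le4$. Let $l_1,\dots,l_n$ be independent and uniform on $\{1,2,3,4\}$. Put
$$x_0=(\tfrac14,\dots,\tfrac14),\qquad Y_i=e_{i,l_i}-\tfrac14\sum_le_{i,l},\qquad Y=\sum_iY_i.$$
Each block of $x_0+Y$ is a permutation of $(1,0,0,0)$. Each block of its reflection $x_0-Y$ is a permutation of $\frac12(-1,1,1,1)$.

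**Lemma 5.** *In the setting of Theorem 1, fix vectors $v_{i,l}\in V$. Put $A=A(V)$, $N(x)=\|\sum x_{i,l}v_{i,l}\|$ and $\Phi=\max\{N,a\}$. Then*
$$\big|\mathbb E\Phi(x_0+Y)-\mathbb E\Phi(x_0-Y)\big|\le CA\sqrt n\,\varepsilon_r(n)+\frac rn\,N(x_0).$$

*Proof.* Condition (12) holds by convexity. In $L_r$, approximate the $v_{i,l}$ by their conditional expectations on finite $\sigma$-fields. Conditional expectation is a contraction, so (12) is preserved. By continuity we may thus assume (14). We may also assume $N\ne0$.

Let $\eta\le1/5$ and $\theta=e^{3\eta}\le2$, and take $F$ from Lemma 4. The vector $Y_i$ is centered and $|Y_i|_1\le2$. Taylor's formula and (11) give, for every $x$,
$$\begin{aligned}
\mathbb EF(x+Y_i)-F(x)&\le\tfrac12e^{2\eta}\,\mathbb E\,\partial_{Y_i}^2F(x)\\
&=\tfrac12e^{-4\eta}\,\mathbb E\,\partial_{-\theta Y_i}^2F(x)\ \le\ \mathbb EF(x-\theta Y_i)-F(x).
\end{aligned}$$
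Replacing the blocks one at a time, we obtain
$$\mathbb EF(x_0+Y)\le\mathbb EF(x_0-\theta Y).$$

Both arguments of $F$ have $\ell_1$ norm at most $5n$ and seminorm at most $N(x_0)+2N(Y)$. Symmetrization and (12) give $\mathbb EN(Y)\le4A\sqrt n$. Also
$$\Phi(x_0-\theta Y)\le\Phi(x_0-Y)+(\theta-1)N(Y).$$
Using (16) with $\lambda=4n/r$, we get
$$\mathbb E\Phi(x_0+Y)-\mathbb E\Phi(x_0-Y)\le CA\sqrt n\Big(\eta+\frac{\lambda^{-2\alpha}\Lambda^2}\eta+\sqrt{\frac\Lambda\lambda}\Big)+\frac2\lambda N(x_0).$$
Choose $\eta=c\lambda^{-\alpha}\Lambda$. Since $\alpha\ge1/12$, a small universal $c$ ensures $\eta\le1/5$. This proves one inequality, and replacing $Y$ by $-Y$ proves the other. In $\ell_\infty^K$, use the second part of Lemma 4 and $\alpha=1/4$. □

*Proof of Theorem 1.* We may assume $V=-V$. For a family $\xi=(\xi_1,\dots,\xi_n)$ as in the statement, put
$$\psi(\xi)=\mathbb E\max\Big\{\Big\|\frac1{\sqrt n}\sum_i\xi_i\Big\|,\ a\Big\}.$$
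Let $\xi^*$ be a family of $4n$ independent vectors containing three copies of each $\xi_i$ and one copy of each $-\xi_i$.

Take the $v_{i,l}$ to be independent copies of $\xi_i$, independent of $Y$. Then $N(x_0+Y)/\sqrt n$ is distributed as the norm of the normalized sum of $\xi$. Likewise $N(x_0-Y)/\sqrt n$ is distributed as the norm of the normalized sum of $\xi^*$. By (5), $\mathbb EN(x_0)\le A\sqrt n$. Apply Lemma 5 conditionally on the $v_{i,l}$, with $a\sqrt n$ in place of $a$. This gives
$$|\psi(\xi)-\psi(\xi^*)|\le CA\,\varepsilon_r(n).$$

The family $\xi^*$ satisfies the same hypotheses, so we can iterate. The total error is at most
$$CA\sum_{m\ge0}\varepsilon_r(4^mn)\le CA\,\varepsilon_r(n).$$
After $m$ steps each $\xi_i$ has been replaced by $4^m$ independent signed copies, of which a proportion $(1+2^{-m})/2$ carry a plus sign. Apply the central limit theorem to the two signs separately. The normalized sums converge in law to $n^{-1/2}\sum_iG_i$. Their second moments are bounded, by (3) and symmetrization, so the values of $\psi$ converge to the Gaussian value. The identity $(t-a)_+=\max\{t,a\}-a$ completes the proof. □

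*Proof of Corollary 1.* Apply Theorem 1 with $V=V_{\mathcal F}$ and $a=0$, and use Proposition 1(c). This gives the first inequality in (7). Taking suprema over $P$ gives the second. Changing one sample point changes $d_r(P,P_n)$ by at most $2/n$, so (8) follows from the bounded differences inequality. □

## Appendix B. Proofs of results from Subsection 4.2

*Proof of Theorem 2.* Put $m=\lceil r\rceil$ and use the notation of Proposition 1.

(a) By that proposition it suffices to prove $A\le CW_m/\sqrt m$. For $r<3$, inequality (3) gives $A\le\sqrt3\,W_1$, and Proposition 1(a) applies. For $r\ge3$, inequality (7) provides a universal integer $k$ with $\Gamma_r\le2\sqrt{km}\,\Delta_{r,km}$. Then
$$A\le3\Gamma_r\le\frac{6W_{km}}{\sqrt{km}}\le6\sqrt k\,\frac{W_m}{\sqrt m}.$$

(b) Define
$$b_n=\frac12\max_{j\le\min\{n,m\}}\frac{W_j}{\sqrt j}.$$
This sequence is non-decreasing and constant from $m$ onwards, and $b_1\le1$. Since $W_n/n$ is non-increasing, $b_{n+1}\le\sqrt{(n+1)/n}\;b_n$. So it is $r$-admissible. Proposition 1(a) for $n\le m$, together with part (a) for $n\ge m$, gives $b_n\asymp W_n/\sqrt n\asymp\sqrt n\,\Delta_{r,n}$.

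(c) If $b_1=0$, the sequence vanishes and we take $\mathcal F=\{0\}$. Otherwise take Example 2 with $\gamma_j=2^{-j/2}b_{2^j}\le1$.

For the upper bound, fix $P$ and put $Z_j=\gamma_j|P_n-P|(X_j)$. If $2^j>n$, then $Z_j\le2\gamma_j\le2b_n/\sqrt n$. If $2^j\le n$, the Cauchy–Schwarz inequality gives
$$\mathbb EZ_j^2\le\gamma_j^2\,2^j\,\frac{P(X_j)}n\le\frac{b_n^2P(X_j)}n.$$
Summing over these $j$ and using (4), we get $\Delta_{r,n}\le3b_n/\sqrt n$.

For the lower bound, let $2^j$ be the largest power of two not exceeding $\min\{n,r\}$. Admissibility gives $b_n\le b_{2^{j+1}}\le\sqrt2\,b_{2^j}$. Every signed sum of the vectors $u_x-u_o$, $x\in X_j$, takes the value $2^j\gamma_j$ at some $f\in\mathcal F$. Its norm is therefore at least $2^j\gamma_j/3$, and $2^{-j/2}W_{2^j}\ge b_{2^j}/3$. Parts (a) and (b) of Proposition 1 now give $\sqrt n\,\Delta_{r,n}\ge cb_n$. □

*Proof of Theorem 3.* The inequality $\tau_n(U)\le\tau(U)$ is immediate, and $\tau(U)$ is finite by (3). Let $V$ be the image under $U$ of the unit sphere of $B$. Jensen's inequality gives $A(V)\le\sqrt{\pi/2}\;\tau(U)$.

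Take nonzero $z_k$ with $\sum\|z_k\|^2=1$. Let $\xi$ equal each of $\pm Uz_k/\|z_k\|$ with probability $\|z_k\|^2/2$. This vector is symmetric, takes values in $V$, and has the covariance of $\sum g_kUz_k$. Apply Theorem 1, with $a=0$, to $n$ independent copies of $\xi$, and take the supremum over $(z_k)$. We obtain
$$\tau(U)\le\frac{W_n(V)}{\sqrt n}+C\varepsilon_r(n)\,\tau(U).$$
A second application, to $\xi_i=\sigma_iv_i$ with fixed $v_i\in V$, gives
$$\frac{W_n(V)}{\sqrt n}\le\tau_n(U)+C\varepsilon_r(n)\,\tau(U).$$
Thus $\tau_n(U)\ge(1-C\varepsilon_r(n))\,\tau(U)$.

In particular $\tau(U)\le2\tau_{kn}(U)$ for a universal integer $k$. The triangle inequality gives $\tau_{kn}(U)\le\sqrt k\,\tau_n(U)$, and so $\tau_n(U)\ge c\,\tau(U)$. The proof for $\ell_\infty^K$ is the same. □
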